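# Fair Submodular Maximization in Random-Order Streams: The Square Root of the Excess Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on group representation make non-monotone submodular maximization hard in a stream. El Halabi, Mitrović, Norouzi-Fard, Tardos and Tarnawski proved that, with sublinear memory, the approximation ratio cannot exceed the *excess ratio* $q$: the fraction of the tightest group that a fair solution may leave out. Their proof puts a small group at the end of the stream. We ask: *what remains of this barrier when nobody chooses the order?*

For every fixed number $C\ge2$ of groups, we show that the optimal one-pass ratio in random order is $(1+o(1))\sqrt q$ as $q\to0$. Our algorithm uses $2^{O(k)}$ memory for solutions of size $k$, whatever the length of the stream. This is necessary: beating $q$ takes $2^{\Omega(k)}$ memory, even with many passes. For arbitrary group sizes and lower bounds, we determine the optimal ratio up to an absolute constant.

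## 1 Introduction

A common way to make a data summary fair is to prescribe how many items it takes from each group [1, 2]. The $n$ items are partitioned into colors $V_1,\dots,V_C$. A summary has at most $k$ items, of which between $\ell_c$ and $u_c$ have color $c$. Its quality is measured by a non-negative submodular function.

When the function is not monotone, items taken only to meet a lower bound can destroy the value of the others. El Halabi et al. [1] measured this danger by the excess ratio
$$q=1-\max_c \ell_c/|V_c|.$$
They turned any streaming $\alpha$-approximation for matroid constraints into a fair $\alpha q$-approximation. With the matroid algorithm of [3], this gives about $0.3178\,q$. They also proved that a $(q+\epsilon)$-approximation needs $\Omega(n)$ memory.

In their hard instance, the algorithm must choose among many items before it sees the few that decide which choice was right. One might expect a random order to remove this difficulty, since most of the small group then arrives well before the end. However, the reduction of [1] cannot guarantee more than $q$, whichever matroid algorithm it is given. To our knowledge, neither a better guarantee nor a hardness result depending on $q$ was known in random order.

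### 1.1 Our contribution

**A fixed number of colors.** Random order replaces $q$ by its square root. We give a one-pass $(1-o(1))\sqrt q$-approximation (Theorem 4.1). Already with two colors, a ratio above $\sqrt q+O(q^{3/4})$ requires linear memory (Theorem 5.1). Thus both the exponent and the leading constant are optimal.

**Any number of colors.** We define a parameter $\tilde q$ of the group sizes and lower bounds, and show that the optimal ratio is $\Theta(\tilde q)$ (Theorems 3.2 and 5.2). It is $\Omega(\sqrt q)$ for up to $e^{2/\sqrt q}$ colors, and it can fall back to $q$ with $(1/q)^{1/q}$ colors. It is $\Omega(1/k)$ even when $q=0$.

**Memory and passes.** For fixed $q$ and $\epsilon$, a $(q+\epsilon)$-approximation requires the product of memory and passes to be $2^{\Omega(k)}$, even in random order (Theorem 5.3). For a fixed number of colors, the optimal ratios are therefore as follows.

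| | memory $2^{o(k)}$ | memory $2^{O(k)}$ |
|---|---|---|
| one pass, adversarial order | $\Theta(q)$ [1] | $\Theta(q)$ [1] |
| one pass, random order | $\Theta(q)$ | $(1+o(1))\sqrt q$ |
| from $2$ to $2^{o(k)}$ passes, either order | $\Theta(q)$ | $\Theta(1)$ |

The last entry is an easy consequence of [1], explained in Section 5.

### 1.2 Additional related work

Fairness has also been combined with matroid constraints, in streams [7] and offline [8]. The latter paper shows that the factor $q$ cannot be beaten in subexponential time, even offline. We therefore measure memory and do not restrict running time.

Without lower bounds, random-order streams are studied in [4, 5, 6, 9]. Rubinstein and Zhao [6] show that, for non-monotone functions under a cardinality constraint, random order does not improve on the adversarial ratio $1/2$ of [10] when memory is polynomial in $k$.

Our algorithms use several known tools:

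- backup elements [1];
- threshold sieves [11], followed by exhaustive search [10];
- the exchange rule of [12], with the additive threshold of [13];
- the device of asking whether an optimal element would have been accepted had it been sampled [14, 15].

The instance of Theorem 5.3 adapts the cut functions with random neighborhoods of [6]. Its reduction from set disjointness follows [16]; see [5, 9, 17] for such arguments in random order.

## 2 Preliminaries

Let $f:2^V\to\mathbb R_{\ge0}$ be submodular, and write $f(X\mid Y)=f(X\cup Y)-f(Y)$. Such a function is subadditive. We use two further standard facts.

**Lemma 2.1** ([18, Lemma 2.2]). *If a random set $R$ contains each element with probability at most $p$, then $\mathbb E f(X\cup R)\ge(1-p)f(X)$ for every fixed $X$.*

**Fact 2.2.** *Let $g$ be submodular on an ordered set $K$. Define the* chain weight *$y_z$ as the marginal of $z$ with respect to its predecessors. Then $g(X)-g(\emptyset)\ge\sum_{z\in X}y_z$ for all $X\subseteq K$, with equality for $X=K$.*

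**Fair submodular maximization.** A set $S$ is *feasible* if $|S|\le k$ and $\ell_c\le|S\cap V_c|\le u_c$ for all $c$. We assume that a feasible set exists, and write $\mathrm{OPT}$ for the best feasible value. Put $n_c=|V_c|\ge1$ and $d_c=n_c-\ell_c$. The excess ratio is then $\min_c d_c/n_c$.

A subset of a feasible set is *extendable*. By [1, Observation 3.2 and Lemma 4.1], the extendable sets form a matroid, and $S$ is extendable exactly when
$$|S\cap V_c|\le u_c\ \text{ for all }c\qquad\text{and}\qquad\sum_c\max(|S\cap V_c|,\ell_c)\le k.$$

**The streaming model.** The algorithm knows $k$ and all $n_c,\ell_c,u_c$. Elements arrive in uniformly random order and reveal only their color. Memory is counted in words, each holding an element, a value of $f$, or $O(\log n)$ bits. Queries to $f$ and the feasible output may use only elements currently held. Approximation ratios are in expectation.

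**Scarce colors.** Fix $\epsilon\le1/2$ with $1/\epsilon$ an integer. Color $c$ is *scarce* if $n_c\le\ell_c/\epsilon$, and *abundant* otherwise. Let $T$ be the union of the scarce colors and let $U=V\setminus T$. Note that $|T|\le k/\epsilon$.

Both of our algorithms keep the first $\ell_c/\epsilon$ elements of each color as backups, so they keep all of $T$. Both return the best feasible subset of the set $M$ of elements held at the end.

Call a set *admissible* if it is extendable and meets the lower bounds of the scarce colors. Let $\Gamma$ be the largest value of an admissible subset of $M$.

**Observation 2.3.** *The output has value at least $(1-\epsilon)\Gamma$.*

Indeed, if an admissible set has $x<\ell_c$ elements of an abundant color, add $\ell_c-x$ random unused backups. Each is added with probability at most $(\ell_c-x)/(\ell_c/\epsilon-x)\le\epsilon$, so Lemma 2.1 applies.

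## 3 Warm-up: Any Number of Colors

Suppose that we wait until a $\sigma$ fraction of the stream remains. We guess which of the scarce elements seen so far belong to the optimum, and then select abundant elements by their marginal gain with respect to this guess.

If optimal elements tend to be accepted, we collect a $\sigma$ fraction of their value. If they tend to be rejected, we have found good substitutes. The scarce elements still to come may harm these substitutes. But those elements form only a $\sigma$ fraction of their color, and a $q$ fraction may be left out, so about $q/\sigma$ of the value survives. The two cases balance at $\sigma=\sqrt q$.

With many colors, some color may be unusually late. To account for this, define
$$\Phi(\sigma)=\prod_c\Pr\big[\mathrm{Bin}(n_c,\sigma)\le d_c/\sigma\big],\qquad \tilde q=\max\{\sigma\in(0,1]:\Phi(\sigma)\ge1/2\}.$$
The maximum exists because $\Phi$ is non-increasing, left-continuous, and tends to $1$ at $0$.

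**Lemma 3.1.** *Suppose that the excess ratio is at least $q$.*

1. *We have $\tilde q\ge\max\{q,1/(4k)\}$.*
2. *If $q>0$ and $C\le e^{2/\sqrt q}$, then $\tilde q\ge\sqrt q/3$.*
3. *If there are $t^t$ colors, each with $n_c=t\ge2$ and $\ell_c=t-1$, then $\tilde q$ equals the excess ratio $1/t$.*

> **Algorithm 1: Fair-Window**, with $\epsilon=1/2$ and $\sigma=\min\{\tilde q,1/4\}$
>
> 1. Keep backups. Let the *window* be the last $\mathrm{Bin}(n,\sigma)$ elements.
> 2. For every extendable $Y\subseteq T$ that arrived before the window, and every $\tau\in2^{\mathbb Z}$, start a *run* with $A=\emptyset$. Its matroid is $\{B\subseteq U:Y\cup B\text{ is extendable}\}$.
> 3. For each non-loop $e\in U$ in the window, the run computes $\omega(e)=f(e\mid Y\cup A)$. It also computes the largest $\pi(e)$ such that $\{a\in A:\omega(a)\ge\pi(e)\}$ spans $e$, with $\pi(e)=0$ if $A$ does not span $e$. It adds $e$ to $A$ if $\omega(e)\ge\tau+2\pi(e)$.
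> 4. For each $Y$, let $\Delta$ be the largest $f(Y+e)$ over the elements considered so far in step 3. Keep only the runs with $\Delta/(200k^2)\le\tau\le\Delta$.
> 5. Return the best feasible set of stored elements.

A run with $\tau>\Delta$ has accepted nothing, so it can be created when $\Delta$ reaches $\tau$.

**Theorem 3.2 (Any number of colors).** *Fair-Window is a $\tilde q/140$-approximation and uses $4^k\,\mathrm{poly}(k)$ memory.*

Lemma 3.1 and Theorem 3.2 are proved in Appendix B.

## 4 Optimal Algorithm for a Fixed Number of Colors

To reach the constant $1$, we make two changes. We divide the end of the stream into short blocks and renew the guess in each. We also collect many more substitutes than a solution can hold, which lets us combine substitutes of different colors with almost no loss.

For $\epsilon\le1/10$ and $q\le1/4$, set
$$\delta=\epsilon\sqrt q,\qquad J=2/\epsilon,\qquad b=CJ/\epsilon.$$

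> **Algorithm 2: Fair-Blocks**
>
> 1. Keep backups. Cut the stream into a prefix followed by blocks $J,J-1,\dots,1$. The sizes are multinomial, with probability $\delta$ for each block.
> 2. In each block, start an empty *sieve* $G$ for every $Y\subseteq T$ that arrived before the block, every abundant color $c$ whose singletons are extendable, and every $\tau\in(1+\epsilon)^{\mathbb Z}$.
> 3. The sieve accepts an element $e\in V_c$ of its block if $|G|<bk$ and $f(e\mid Y\cup G)\ge\tau$.
> 4. Let $\Delta$ be the largest value of an extendable singleton seen so far. Keep only the sieves, of any block, with $\epsilon^2\Delta/(k(k+1))\le\tau\le\Delta$.
> 5. Return the best feasible set of stored elements.

As before, sieves with $\tau>\Delta$ are empty and are created when needed.

**Theorem 4.1 (Fixed number of colors).** *For every $C$ and $\eta>0$ there are $\epsilon,q_0>0$ such that the following holds for $0<q\le q_0$. On instances with at most $C$ colors and excess ratio at least $q$, Fair-Blocks is a $(1-\eta)\sqrt q$-approximation. It uses $C^2\,2^{O(k/\epsilon)}$ memory.*

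The proof, in Appendix C, rests on the following trade-off. Let $\tau_j$ be the threshold at which the sieves of a color stop filling up in block $j$, and let $a=\max_j\tau_j/j$.

- An optimal element of marginal value $x$ is stored if it lands in one of the last $x/a$ blocks. This yields about $\delta x^2/a$.
- A substitute from block $j$ has marginal value about $\tau_j$ and retains a $q/(j\delta)$ fraction of it. For the best $j$, this yields $qa/\delta$.

The average of these two quantities is at least $\sqrt q\,x$, whatever $a$ is. The main work is to obtain the second quantity for all colors at once, although their best blocks differ and depend on the order.

## 5 Hardness

Consider the following instance with two colors, $T$ and $U$. Let $t=\lfloor1/q\rfloor$ and $h=\lceil\sqrt t\,\rceil$. The color $T$ has $t$ elements, of which exactly $t-1$ must be taken. At most $t$ elements of $U$ may be taken, and $k=2t-1$. The excess ratio is $1/t\ge q$. The objective is
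$$f(S)=\sum_{e\in S\cap U}\psi_e(S\cap T).\tag{1}$$

Fix $z^*\in T$ and let $T'=T-z^*$. For every $h$-element set $K\subseteq T'$, the color $U$ contains $N$ *decoys* of type $K$. It also contains $t$ *good* elements. Their functions are, respectively,
$$\psi_K(Y)=\frac{|K\setminus Y|}{|K|},\qquad \psi^*(Y)=\min\Big\{1,\ \frac{|T'\setminus Y|}{h}+\mathbf 1[z^*\notin Y]\Big\}.$$

As long as $h$ elements of $T'$ are still to come, the good elements look exactly like the decoys of some type. Hence only about $h/t$ of them can be found. Leaving out $z^*$ makes every decoy worthless, and leaving out any other element caps every contribution at $1/h$. Both $h/t$ and $1/h$ are about $\sqrt q$.

**Theorem 5.1 (Hardness, two colors).** *For $0<q\le1/4$, a one-pass random-order algorithm needs $\Omega_q(n)$ memory to exceed the ratio $\sqrt q+O(q^{3/4})$ on these instances.*

A similar construction matches Theorem 3.2. The extra color in the next statement changes neither $q$ nor $\tilde q$.

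**Theorem 5.2 (Hardness, any number of colors).** *Fix any sizes and lower bounds $(n_c,\ell_c)$, and any $\theta>\tilde q$. There are instances with these colors, one extra color with lower bound $0$, and $k=1+\sum_c\ell_c$, on which every one-pass random-order algorithm with $o(n)$ memory has ratio at most $3\theta+o(1)$.*

Finally, the exponential cost of guessing $Y$ cannot be avoided.

**Theorem 5.3 (Hardness, subexponential memory).** *Fix $q\in[0,1)$ and $\epsilon>0$. Suppose that an algorithm makes $p$ passes over a randomly ordered stream, uses memory $s$, and is a $(q+\epsilon)$-approximation on two-color instances with excess ratio at least $q$. Then $ps=\Omega(n/\log n)$ on a family of instances with $k=\Theta(\log n)$. In particular, $ps\ge2^{\Omega(k)}$.*

All three theorems are proved in Appendix D.

With exponential memory, a second pass does remove the dependence on $q$. Take $\epsilon=1/2$ and store $T$ in the first pass. In the second pass, for every admissible $Y\subseteq T$, run the algorithm of [1] on $U$ with objective $f(Y\cup\cdot)$ and budget $k-|Y|$. Each of these instances has excess ratio at least $1/2$.

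## 6 Conclusion

In a random-order stream with a fixed number of colors, fairness costs a factor $\sqrt q$ rather than $q$, and exponential memory in $k$ is necessary and sufficient for this improvement. Our sharp bound is asymptotic. The exact ratio for a fixed $q$ remains open, as does the leading constant when the number of colors grows quickly with $1/q$.

## References

[1] M. El Halabi, S. Mitrović, A. Norouzi-Fard, J. Tardos, J. Tarnawski. Fairness in streaming submodular maximization: algorithms and hardness. NeurIPS 2020.

[2] L. E. Celis, L. Huang, N. Vishnoi. Multiwinner voting with fairness constraints. IJCAI 2018.

[3] M. Hajiaghayi, D. Mittal, M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684.

[4] N. Buchbinder, M. Feldman, S. Liu, S. Sarkar. Semi-streaming algorithms for submodular maximization under random arrival order. arXiv:2605.14296.

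[5] P. Liu, A. Rubinstein, J. Vondrák, J. Zhao. Cardinality constrained submodular maximization for random streams. arXiv:2111.07217.

[6] A. Rubinstein, J. Zhao. Maximizing non-monotone submodular functions over small subsets: beyond 1/2-approximation. arXiv:2204.11149.

[7] M. El Halabi, F. Fusco, A. Norouzi-Fard, J. Tardos, J. Tarnawski. Fairness in streaming submodular maximization over a matroid constraint. arXiv:2305.15118.

[8] M. El Halabi, J. Tarnawski, A. Norouzi-Fard, T.-D. Vuong. Fairness in submodular maximization over a matroid constraint. arXiv:2312.14299.

[9] V. Aggarwal. Submodular maximization over $p$-systems in one random pass. arXiv:2612.12415.

[10] N. Alaluf, A. Ene, M. Feldman, H. L. Nguyen, A. Suh. Optimal streaming algorithms for submodular maximization with cardinality constraints. arXiv:1911.12959.

[11] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, A. Krause. Streaming submodular maximization: massive data summarization on the fly. KDD 2014.

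[12] A. Chakrabarti, S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. arXiv:1309.2038.

[13] C. Chekuri, S. Gupta, K. Quanrud. Streaming algorithms for submodular function maximization. arXiv:1504.08024.

[14] R. Barbosa, A. Ene, H. L. Nguyen, J. Ward. The power of randomization: distributed submodular maximization on massive datasets. ICML 2015.

[15] M. Feldman, A. Karbasi, E. Kazemi. Do less, get more: streaming submodular maximization with subsampling. arXiv:1802.07098.

[16] A. McGregor, H. T. Vu. Better streaming algorithms for the maximum coverage problem. Theory of Computing Systems, 2019.

[17] A. Chakrabarti, G. Cormode, A. McGregor. Robust lower bounds for communication and stream computation. STOC 2008.

[18] N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. Submodular maximization with cardinality constraints. SODA 2014.

[19] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

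## A Setup for Both Algorithms

Let $O\subseteq V$ be an admissible set of maximum value, so that $f(O)\ge\mathrm{OPT}$. We may assume $f(O)>0$. Write $O_T=O\cap T$, $O_U=O\cap U$ and $k_c=|O\cap V_c|$.

Fix an order of $O_U$, independent of the stream, and let $w_o=f(o\mid O_T\cup O_{<o})$. Since $O-o$ is admissible, $w_o\ge f(o\mid O-o)\ge0$. The set $O\cap M$ is admissible, so Fact 2.2 gives
$$\Gamma\ge f(O_T)+\sum_{o\in O_U\cap M}w_o.\tag{2}$$

Each proof specifies a random set $A\subseteq U$ and uses the marginals $x_o=f(o\mid A\cup O_T\cup O_{<o})$. These vanish for $o\in A$, and they satisfy
$$x_o\le w_o,\qquad \sum_{o\in O_U}x_o=f(O\cup A)-f(O_T\cup A).\tag{3}$$

Both algorithms cut a random order into pieces of multinomial sizes. Equivalently, every element receives an independent *label*, naming its piece, and an independent uniform *rank*, which orders it within the piece.

Call $o\in O_U$ *eligible* for a run or sieve if it would be accepted in the state reached after the elements of that piece with rank lower than $o$. This state does not depend on the label of $o$. Hence **the eligibility of $o$ is independent of its label**.

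## B Warm-up – Proofs

### B.1 Proof of Lemma 3.1

*Part 1.* If $q>0$, then $d_c/q\ge n_c$ for all $c$, so $\Phi(q)=1$. Now let $\sigma=1/(4k)$. Colors with $d_c\ge n_c/2$ contribute a factor $1$ to $\Phi(\sigma)$. The other colors have at most $2k$ elements in total. Thus $\Phi(\sigma)\ge(1-\sigma)^{2k}\ge1/2$.

*Part 2.* Let $\sigma=\sqrt q/3$. Then $d_c/\sigma\ge9\sigma n_c$ and $d_c\ge1$. By the Chernoff bound, color $c$ violates its condition with probability at most $(e/9)^{d_c/\sigma}\le e^{-3/\sqrt q}$. A union bound gives $\Phi(\sigma)\ge1-1/e$.

*Part 3.* If $\sigma>1/t$, then $d_c/\sigma<t$. Hence $\Phi(\sigma)\le(1-\sigma^t)^{t^t}<1/e$, and $\tilde q\le1/t$. Part 1 gives equality. ∎

### B.2 Proof of Theorem 3.2

**A single run.** Let $A_{\ge v}=\{a\in A:\omega(a)\ge v\}$. The maximum weight of an independent subset of $A$ is
$$W=\int_0^\infty\mathrm{rank}(A_{\ge v})\,dv.$$
Accepting $e$ increases $W$ by $\omega(e)-\pi(e)\ge\omega(e)/2\ge\tau/2$. Therefore
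$$f(A\mid Y)=\omega(A)\le2W.$$
Also $|A|\le2W/\tau\le2k\Delta/\tau\le400k^3$. There are at most $4^k$ sets $Y$, each with $O(\log(2k))$ runs, which proves the memory bound.

**The right run.** With probability at least $\Phi(\sigma)\ge1/2$, the window has at most $d_c/\sigma$ elements of each scarce color. Condition on any labels of $T$ with this property, and let $Y$ be the part of $O_T$ that arrives before the window.

Suppose that $B\subseteq U$ and $Y\cup B$ is extendable. If $Y$ falls short of a scarce lower bound by $a>0$, then $a\le d_c/\sigma$, and exactly $a+d_c$ elements of that color are unused. Fill these deficits at random. By Lemma 2.1, some admissible set between $Y\cup B$ and $T\cup B$ has value at least
$$f(Y\cup B)/(1+1/\sigma).\tag{4}$$

Since $1/\sigma\le4k$, taking $B=\{e\}$ shows that $\Delta\le5kf(O)$ for this $Y$. So the run for $Y$ with $f(O)/(40k)<\tau\le f(O)/(20k)$ is never discarded. Let $A$ and $W$ refer to its final state. Taking $B$ to be a heaviest independent subset of $A$ in (4), Fact 2.2 gives $W\le(1+1/\sigma)\Gamma$.

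**The ratio.** Let $O_1$ be the set of elements of $O_U$ that are eligible for this run. An eligible element is stored whenever it lies in the window. By independence and (2),
$$f(O_T)+\mathbb E\,w(O_1)\le\mathbb E\Gamma/\sigma.$$

The values $\pi(o)$ only increase during the run. Hence every other $o\in O_U$ has $x_o\le\tau+2\pi(o)$, where $\pi$ is evaluated at the end. Since $O_U$ is independent in the matroid of the run,
$$\sum_{o\in O_U}\pi(o)=\int_0^\infty|\{o:\pi(o)\ge v\}|\,dv\le\int_0^\infty\mathrm{rank}(A_{\ge v})\,dv=W.$$
Moreover, $f(O_T\cup A)\le f(O_T)+f(A\mid Y)\le f(O_T)+2W$. By (3),
$$f(O\cup A)\le f(O_T)+w(O_1)+4W+k\tau.$$

Each element lies in $A$ with probability at most $\sigma\le1/4$. Taking expectations and using Lemma 2.1,
$$\tfrac34f(O)\le\frac{5+4\sigma}{\sigma}\,\mathbb E\Gamma+\tfrac1{20}f(O).$$
Thus $\mathbb E\Gamma\ge7\sigma f(O)/60$. Removing the conditioning and applying Observation 2.3 each cost a factor $2$. The ratio is at least $7\sigma/240\ge\tilde q/140$. ∎

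## C Optimal Algorithm – Proof of Theorem 4.1

At any time there are $O(J\,2^{k/\epsilon}\,C\,\epsilon^{-1}\log(k/\epsilon))$ sieves, each of size at most $bk$. This gives the memory bound.

Below, $q$ is sufficiently small in terms of $C$ and $\epsilon$, and $O(\epsilon)$ hides absolute constants. Sums over $c$ range over the abundant colors with $k_c\ge1$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

Since $q>0$, every color has $d_c\ge1$, and so $\ell_c/n_c\le k/(k+1)$. Completing an extendable singleton at random shows that $f(O)\ge\Delta/(k+1)$. Hence a sieve is never discarded if its threshold is at least
$$\tau_0=\epsilon^2f(O)/k.$$

### C.1 Leaving out scarce elements

For $B\subseteq U$ and $Z\subseteq O_T$, define the *harm* of $Z$ by
$$H_B(Z)=f\big(B\cup(O_T\setminus Z)\big)-f(B\cup O_T).$$
The function $H_B$ is submodular and $H_B(\emptyset)=0$, so it is subadditive on disjoint sets.

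For an integer $m$, call $Z\subseteq O_T$ *$m$-small* if it has at most $md_c$ elements of each scarce color $c$. Such a set is a disjoint union of $m$ sets that are $1$-small. Call $B\subseteq U\cap M$ *light* if it has at most $k_c$ elements of each color $c$.

**Lemma C.1.** *For every $1$-small $Z$ there is a set $R_Z\subseteq T$ such that $H_B(Z)\le f(B\cup R_Z)$ for all $B\subseteq U$, and $f(B\cup R_Z)\le\Gamma$ for all light $B$.*

*Proof.* Start from $O_T\setminus Z$. For each scarce color $c$, add $(\ell_c-k_c+|Z\cap V_c|)^+$ elements of $V_c\setminus O$. There are enough of them because $|Z\cap V_c|\le n_c-\ell_c$.

The resulting set $R_Z$ has between $\ell_c$ and $k_c$ elements of each scarce color. So $B\cup R_Z$ is admissible when $B$ is light. Also $R_Z\cap O_T=O_T\setminus Z$, so submodularity and non-negativity give
$$f(B\cup R_Z)+f(B\cup O_T)\ge f\big(B\cup(O_T\setminus Z)\big).\qquad∎$$

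**Lemma C.2.** *Let $Z$ be $m$-small, and let $G_c\subseteq M\cap V_c$ satisfy $|G_c|\le bk_c$. Then*
$$\sum_cH_{G_c}(Z)\le(1+\epsilon)\,mb\,\Gamma.$$

*Proof.* By subadditivity we may assume $m=1$. Put $R=R_Z$. Split each $G_c$ into $b$ light parts, and let $X_c$ be a uniformly random part, chosen independently for each color. Let $X_{<c}$ be the union of the parts chosen for earlier colors. Taking expectations over these choices only,
$$\mathbb E f(X_c\mid R\cup X_{<c})\ \ge\ \frac1b\,\mathbb E f(G_c\mid R\cup X_{<c})\ \ge\ \frac1b\Big(\big(1-\tfrac1b\big)f(G_c\cup R)-\Gamma\Big).$$
The first step is submodularity. The second uses Lemma 2.1 and the fact that $X_{<c}$ is light.

The left-hand sides sum to at most $\Gamma$, because $\bigcup_cX_c$ is light. Since $C/b=\epsilon^2/2$, we obtain
$$\sum_cf(G_c\cup R)\le\frac{b+C}{1-1/b}\,\Gamma\le(1+\epsilon)b\,\Gamma.$$
Lemma C.1 completes the proof. ∎

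### C.2 Critical thresholds

Let $K_j$ be the part of $O_T$ in blocks $1,\dots,j$, and let $Y_j=O_T\setminus K_j$. The set $Y_j$ arrives before block $j$.

Fix an abundant color $c$ with $k_c\ge1$, and consider the sieves of block $j$ for $Y_j$ and $c$. Call such a sieve *full* if it ends with at least $bk_c$ elements. We define three objects.

- $\tau_{cj}$ is the smallest threshold that is at least $\tau_0$ and whose sieve is not full.
- $A_{cj}$ is the final content of that sieve.
- $G_{cj}$ consists of the first $bk_c$ elements of the sieve with threshold $\tau_{cj}/(1+\epsilon)$, if this threshold is at least $\tau_0$. Otherwise $G_{cj}=\emptyset$.

All these sets lie in $M$. In both cases of the last definition,
$$f(G_{cj}\cup Y_j)\ge bk_c\Big(\frac{\tau_{cj}}{1+\epsilon}-\tau_0\Big).$$
The set $G_{cj}$ is a union of $b$ light sets, so $f(G_{cj}\cup O_T)\le b\Gamma$ by subadditivity. Hence
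$$\frac1b\,H_{G_{cj}}(K_j)\ge\frac{k_c\tau_{cj}}{1+\epsilon}-k_c\tau_0-\Gamma.\tag{5}$$

Put $a_c=\max_j\tau_{cj}/j$ and $A=\bigcup_{c,j}A_{cj}$. Define $x_o$ from this $A$, as in Appendix A. For $o\in O_U$ of color $c$, let $J_o$ be the number of blocks $j$ with $\tau_{cj}\le x_o$.

**Lemma C.3 (Value of stored optimal elements).** *We have $\delta\,\mathbb E\sum_{o\in O_U}x_o^+J_o\le\mathbb E\Gamma$.*

*Proof.* Let $I_{oj}$ be the event that $o$ is eligible for some sieve of block $j$ with threshold at least $\tau_0$. This event is independent of the label of $o$. If it holds and $o$ lies in block $j$, then $o\in M$. Therefore
$$\Pr[o\in M]\ge\delta\sum_j\Pr[I_{oj}].$$

Suppose that $\tau_{cj}\le x_o$, where $c$ is the color of $o$. Then $x_o>0$, so $o\notin A$. Every state $G$ of the sieve that produces $A_{cj}$ is a subset of $A$ of size less than $bk$. By submodularity, $f(o\mid Y_j\cup G)\ge x_o\ge\tau_{cj}$. So $I_{oj}$ holds.

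It follows that $\Pr[o\in M]\ge\delta\,\mathbb EJ_o$. Now apply (2), noting that $w_o$ is deterministic and $w_o\ge x_o^+$. ∎

### C.3 The value of the substitutes

From now on let $m=\lceil(1+\epsilon)\delta/q\rceil$. Let $\mathcal E$ be the event that the part of $O_T$ in each block is $m$-small. This event depends only on the labels of $T$.

The number of elements of color $c$ in one block has mean and variance at most $\delta d_c/q$. By Chebyshev's inequality, it exceeds $md_c$ with probability at most $q/(\epsilon^2\delta)$. Thus
$$\Pr[\mathcal E]\ge1-CJ\sqrt q/\epsilon^3\ge1-\epsilon.\tag{6}$$

Inequality (5) involves a different set $K_j$ for each block, whereas Lemma C.2 needs one set for all colors. The next lemma transfers all the harms to $K_1$. It holds for all $j$ simultaneously, so $j$ may afterwards be chosen as a function of the whole stream.

**Lemma C.4.** *There are random variables $\xi_{cj}\ge0$ with $\mathbb E\xi_{cj}\le b\,\mathbb E\Gamma/(4\epsilon)$ such that, on $\mathcal E$,*
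$$\frac{1-\epsilon}{j}H_{G_{cj}}(K_j)\le H_{G_{cj}}(K_1)+(Jm+1)\Gamma+\xi_{cj}.$$

*Proof.* Write $G=G_{cj}$. Order $K_j$ according to a fixed order of $V$. Let $y$ and $y^0$ be the chain weights of $H_G$ and $H_\emptyset$ on $K_j$.

*Negative weights.* We have $y_z=-f(z\mid G\cup X)$ and $y^0_z=-f(z\mid X)$ for the same set $X$. Hence $y_z\ge y_z^0$.

Let $Q=\{z:y_z^0>0\}$. On $\mathcal E$ this set is $Jm$-small, so Fact 2.2 and Lemma C.1 give $y^0(Q)\le H_\emptyset(Q)\le Jm\Gamma$. Also $-H_\emptyset(K_j)\le f(O_T)\le\Gamma$. Therefore, on $\mathcal E$,
$$\sum_zy_z^-\le\sum_z(y^0_z)^-=y^0(Q)-H_\emptyset(K_j)\le(Jm+1)\Gamma.$$

*Positive weights.* Every singleton is $1$-small, and $G$ is a union of $b$ light sets. So $y_z\le H_G(\{z\})\le f(G\cup R_{\{z\}})\le b\Gamma$. Thus $\bar y=\max_zy_z^+$ is at most $b\Gamma$ in every outcome, where $\bar y=0$ if $K_j$ is empty.

Condition on $K_j$ and on the labels and ranks of $U$. This fixes $G$ and $y$. Each element of $K_j$ then lies in $K_1$ independently with probability $1/j$. The sum $\Sigma=\sum_{z\in K_1}y_z^+$ has mean
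$$\mu=\frac1j\sum_{z\in K_j}y_z^+\ge\frac1jH_G(K_j)$$
and variance at most $\bar y\mu$.

Set $\xi_{cj}=((1-\epsilon)\mu-\Sigma)^+$. If $\mu=0$, this is zero. Otherwise $\xi_{cj}\le(\mu-\Sigma)^2/(4\epsilon\mu)$, so its conditional mean is at most $\bar y/(4\epsilon)$. This gives the bound on $\mathbb E\xi_{cj}$.

Finally, on $\mathcal E$, Fact 2.2 gives
$$H_G(K_1)\ge\Sigma-(Jm+1)\Gamma\ge(1-\epsilon)\mu-\xi_{cj}-(Jm+1)\Gamma.\qquad∎$$

**Lemma C.5 (Value of substitutes).** *We have*
$$\frac q\delta\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_ck_ca_c\Big]\le(1+O(\epsilon))\,\mathbb E\Gamma+2\epsilon\sqrt q\,f(O).$$

*Proof.* Work on $\mathcal E$. For each $c$, choose a block $j$ attaining $a_c$, divide (5) by $j$, and apply Lemma C.4. Then sum over $c$ and apply Lemma C.2 to the $m$-small set $K_1$. Since $\sum_ck_c\tau_0\le\epsilon^2f(O)$, we get
$$\frac{1-\epsilon}{1+\epsilon}\sum_ck_ca_c\le\epsilon^2f(O)+C\Gamma+(1+\epsilon)m\Gamma+\frac{C(Jm+1)}b\Gamma+\frac1b\sum_{c,j}\xi_{cj}.$$
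We have $C(Jm+1)/b\le\epsilon m+1$. Taking expectations,
$$\frac{1-\epsilon}{1+\epsilon}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_ck_ca_c\Big]\le\epsilon^2f(O)+\Big((1+2\epsilon)m+C+1+\frac{CJ}{4\epsilon}\Big)\mathbb E\Gamma.$$
Multiply by $q/\delta=\sqrt q/\epsilon$. This factor tends to $0$ with $q$, and $mq/\delta\le1+\epsilon+q/\delta$. The claim follows. ∎

### C.4 Combining the two values

We claim that every $o\in O_U$ of color $c$ satisfies
$$\delta x_o^+J_o+\frac q\delta\,a_c\ge(2-\epsilon)\sqrt q\,x_o.\tag{7}$$
This is clear if $x_o\le0$. Otherwise, $\tau_{cj}\le ja_c$ gives $J_o\ge\min\{J,\ x_o/a_c-1\}$. If the minimum is $J$, then (7) follows from $\delta J=2\sqrt q$. In the remaining case, the AM–GM inequality gives
$$\frac{\delta x_o^2}{a_c}+\frac q\delta a_c-\delta x_o\ge(2\sqrt q-\delta)x_o,$$
which proves (7).

Sum (7) over $O_U$, multiply by $\mathbf 1_{\mathcal E}$, and take expectations. Lemmas C.3 and C.5 and identity (3) yield
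$$(2+O(\epsilon))\,\mathbb E\Gamma+2\epsilon\sqrt q\,f(O)\ge(2-\epsilon)\sqrt q\ \mathbb E\Big[\mathbf 1_{\mathcal E}\big(f(O\cup A)-f(O_T\cup A)\big)\Big].$$

Given the labels of $T$, each element lies in $A$ with probability at most $J\delta=2\sqrt q$. By Lemma 2.1 and (6),
$$\mathbb E[\mathbf 1_{\mathcal E}f(O\cup A)]\ge(1-\epsilon)(1-2\sqrt q)f(O).$$
The set $A$ is a union of $Jb$ light sets, so $f(O_T\cup A)\le Jb\,\Gamma$. For small $q$ we have $2\sqrt q\,Jb\le\epsilon$, so this term is absorbed into the left-hand side.

We conclude that $\mathbb E\Gamma\ge(1-O(\epsilon))\sqrt q\,f(O)$. Observation 2.3 proves the theorem once $\epsilon$ is small enough in terms of $\eta$. ∎

## D Hardness – Proofs

All our objectives have the form (1), where each $\psi_e:2^T\to[0,1]$ is non-increasing and submodular. Such an $f$ is non-negative and normalized. To see that it is submodular, consider one term $\mathbf 1[e\in S]\,\psi_e(S\cap T)$. The marginal of $e$ is $\psi_e(S\cap T)$, which is non-increasing in $S$. The marginal of $z\in T$ is $\mathbf 1[e\in S]$ times a non-positive, non-increasing function, so it is non-increasing too.

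For the first two proofs, generate the order by independent uniform arrival times in $[0,1]$.

**Lemma D.1.** *Suppose that there are $r$ good elements with function $\psi^*$, and $N$ decoys of each type. Let a time $1-\Lambda$ and a type $K$ be determined by the arrival times of $T$. Assume that $\psi^*=\psi_K$ on all sets of elements of $T$ that arrive before $1-\Lambda$. Then a one-pass algorithm with memory $s$ outputs, in expectation, at most $rs/N$ good elements that arrived before $1-\Lambda$.*

*Proof.* Let $D$ consist of the good elements and the decoys of type $K$. Condition on the algorithm's coins, the arrival times outside $D$, and the unordered set of arrival times of $D$. The members of $D$ are assigned to these times uniformly at random.

Before time $1-\Lambda$, no oracle answer depends on this assignment. So the stream positions held at that moment are fixed. There are at most $s$ of them, and each carries a good element with probability at most $r/(N+r)$. ∎

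### D.1 Proof of Theorem 5.1

The set $T'$ together with the good elements has value $t$, so $\mathrm{OPT}=t$.

A feasible set $S$ omits exactly one element of $T$. If it omits $z^*$, every decoy contributes $0$. Otherwise every element contributes at most $1/h$. So if $S$ has $g$ good elements, then
$$f(S)/t\le\max\{1/h,\ g/t\}.$$

Let $K$ be the last $h$ elements of $T'$, and let $1-\Lambda$ be the arrival time of the first of them. On sets that arrive earlier, $\psi^*=\psi_K=1$, so Lemma D.1 applies.

The variable $\Lambda$ has the $\mathrm{Beta}(h,t-h)$ distribution, with mean $h/t$ and variance at most $h/t^2$. Given $\Lambda$, the number $L$ of good elements arriving after $1-\Lambda$ is $\mathrm{Bin}(t,\Lambda)$. Hence $L/t$ has mean $h/t$ and variance at most $2h/t^2$. Since $1/h\le h/t$,
$$\frac{\mathbb Ef(S)}{t}\le\frac ht+\mathbb E\Big|\frac Lt-\frac ht\Big|+\frac sN\le\frac{h+\sqrt{2h}}t+\frac sN=\sqrt q+O(q^{3/4})+\frac sN.$$
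The number of types depends only on $q$, so $N=\Omega_q(n)$. The last term is at most $q$ unless $s>qN=\Omega_q(n)$. ∎

### D.2 Proof of Theorem 5.2

We may assume $\theta\le1$. Let $T$ be the union of the given colors, with $u_c=\ell_c$. The extra color $U$ has bounds $0$ and $1$. It contains one good element, with $\psi^*\equiv1$, so $\mathrm{OPT}=1$.

Put $h_c=\lfloor d_c/\theta\rfloor+1$. Since $\Phi(\theta)<1/2$, some color has $h_c\le n_c$. For every such color and every $h_c$-element set $K\subseteq V_c$, add $N$ decoys with function $\psi_K$ to $U$. In a feasible set, a decoy contributes at most $d_c/h_c<\theta$.

Let $1-\Lambda$ be the latest, over these colors, of the arrival times of the $h_c$-th last element of color $c$. Some type then lies entirely in $[1-\Lambda,1]$, so Lemma D.1 applies. The expected output value is at most $\theta+\mathbb E\Lambda+s/N$.

For $x\in[0,1]$, we have
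$$\Pr[\Lambda>x]=\prod_c\Pr[\mathrm{Bin}(n_c,x)\le d_c/\theta].$$
Each nontrivial factor is the tail of a Beta distribution with parameters at least $1$, and is therefore log-concave. The product is log-concave, equals $1$ at $x=0$, and equals $\Phi(\theta)<1/2$ at $x=\theta$. Hence $\Pr[\Lambda>i\theta]\le2^{-i}$ for all integers $i\ge0$, which gives $\mathbb E\Lambda\le2\theta$. As $N=\Omega(n)$, the theorem follows. ∎

### D.3 Proof of Theorem 5.3

We use the following result.

**Theorem D.2** ([19]). *Suppose that $r$ players hold subsets of $[\nu]$. The sets are promised either to be pairwise disjoint, or to share one element and be otherwise disjoint. A randomized blackboard protocol that distinguishes these cases with error at most $1/3$ communicates $\Omega(\nu/r^2)$ bits.*

Assume $\epsilon\le1$. Choose a rational $\beta\in(0,1)$ with $q\le\beta\le q+\epsilon/4$. Choose $0<\gamma<\beta(1-\beta)$ with $\sqrt{2\gamma}/\beta\le\epsilon/4$. Put $r=\lceil1/\gamma\rceil$ and $P=\lceil2r^2/\epsilon\rceil$. All of these are constants.

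**The instances.** Let $|T|=t$ be large, with $\beta t$ an integer. By Hoeffding's inequality, two random $\beta t$-subsets of $T$ share more than $(\beta^2+\gamma)t$ elements with probability at most $e^{-2\gamma^2t}$. A union bound gives $\lfloor e^{\gamma^2t}\rfloor$ such subsets whose pairwise intersections are at most $(\beta^2+\gamma)t$. They are distinct, since $\beta^2+\gamma<\beta$. Call them *keys*.

Let $\nu=\lfloor e^{\gamma^2t}/(P+1)\rfloor$. The color $U$ has $P\nu$ elements, each carrying a key $K$ and the function $\psi_K$. Exactly $(1-\beta)t$ elements of $T$ must be taken, at most $r$ elements of $U$ may be taken, and $k=(1-\beta)t+r$. The excess ratio is $\beta\ge q$. Moreover, $\nu=\Theta(n)$ and $k=\Theta(\log n)$.

Call an instance *planted* if one key occurs $r$ times and every other key occurs at most once. Taking those $r$ elements and omitting their key shows that $\mathrm{OPT}=r$.

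**Distinct keys have low value.** Let $S$ be feasible, with distinct keys $K_1,\dots,K_g$, where $g\le r$. Let $Z=T\setminus S$, so $|Z|=\beta t$.

The vectors $v_i=\mathbf 1_{K_i}-\beta\mathbf 1_T$ satisfy $\|v_i\|^2\le t$, and $\langle v_i,v_{i'}\rangle\le\gamma t$ for $i\ne i'$. Hence $\|\sum_iv_i\|^2\le(r+\gamma r^2)t\le2\gamma r^2t$. By Cauchy–Schwarz,
$$f(S)=g\beta+\frac{\langle\sum_iv_i,\mathbf 1_Z\rangle}{\beta t}\le r\Big(\beta+\frac{\sqrt{2\gamma}}\beta\Big)\le\Big(q+\frac\epsilon2\Big)r.$$
So on a planted instance in random order, a $(q+\epsilon)$-approximation outputs a repeated key with probability at least $\epsilon/2$.

**The reduction.** The players build a stream as follows.

1. Each player pads her set to size $\nu$ with symbols of her own, and shuffles it.
2. The positions of $U$ are divided into $P$ consecutive segments of length $\nu$. The players receive distinct, publicly chosen random segments. The other segments are filled with fresh symbols.
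3. At most $(P+1)\nu$ symbols can occur. A public random injection maps them to keys.
4. The elements of $T$ are inserted at public random positions, in random order.

If the sets are disjoint, no key is repeated.

If they intersect, the instance is planted. The repeated key occupies a uniformly random $r$-set of positions of $U$, conditioned on these lying in distinct segments. Apart from this conditioning, the stream is distributed as a uniformly random planted instance in uniformly random order. The conditioning changes the distribution by at most $\binom r2/P\le\epsilon/4$ in total variation. So the algorithm outputs a repeated key with probability at least $\epsilon/4$.

The players simulate the algorithm and write its memory on the blackboard at most $r$ times per pass. A stored element is described by its position and its key, which take $O(\log n)$ bits. These descriptions suffice to answer all queries. Values of $f$ also take $O(\log n)$ bits.

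Repeating the simulation $O(1/\epsilon)$ times solves the problem of Theorem D.2 with $O(ps\log n)$ bits. Therefore $ps\log n=\Omega(\nu)=\Omega(n)$. ∎
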